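\documentclass[journal,letterpaper,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,bm,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\bt}{\bm{\theta}}
\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\rank}{\mathsf{rank}\,}
\newcommand{\eps}{\varepsilon}

\title{Attaining the Moore-Penrose Bound of a Singular Fisher Information Matrix with Parameter-Independent Constraint Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moore-Penrose inverse $\bm J^\dagger$ of a singular Fisher information matrix (FIM) has the smallest trace among the Cram\'er-Rao bounds (CRBs) of all minimum constraint functions. The constraint function known to attain it, however, is computed from the FIM at the unknown parameter. We remove this dependence, and we allow any number of constraints. For every weighting of a compact parameter set, a single polynomial constraint function comes arbitrarily close on average to the smallest pointwise CRB, provided that some constraint function has a finite CRB throughout the set. A random choice among finitely many such functions does so in expectation at every point. When the FIM has constant rank, one constraint beyond the minimum yields a CRB below $\bm J^\dagger+\eps\bm I$ at every point, as a matrix inequality and without randomization. The constructions preserve global identifiability. In blind channel estimation the additional constraint is necessary, and $\eps=0$ requires at least half as many constraints as there are parameters.
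\end{abstract}

\section{Introduction}\label{sec_intro}
This paper studies whether the Moore-Penrose inverse $\bm J^\dagger$ of a singular Fisher information matrix (FIM) $\bm J$ can be attained by a constraint function that is chosen before the parameter is known. A singular FIM rules out unbiased estimators of the parameter $\bt\in\mathbb R^n$ with finite variance \cite{StoicaMarzetta}. A common remedy is to impose $m$ equations $\bm f(\bt)=\bm c$, with $\bm c$ known to the estimator. The constrained Cram\'er-Rao bound (CRB) \cite{StoicaNg} then applies, and its value depends on $\bm f$.

The constrained CRB can be finite only if $m$ is at least the nullity $d$ of the FIM. For $m=d$, the case of \emph{minimum constraint functions}, de Carvalho, Cioffi, and Slock \cite{Carvalho} and Li and Yeh \cite{LiYeh} prove that its smallest possible trace is $\tr\bm J^\dagger$. The inner constraints of geodesy rest on the same fact \cite{Meissl}. Li and Yeh also compare the individual eigenvalues, and they propose the case $m>d$ as a further problem. The CRB for a given constraint has been extended to arbitrary FIMs by Ben-Haim and Eldar \cite{BenHaim}, and to arbitrary constraint sets by Do and Lozano \cite{DoLozano}. The latter authors also note that a constrained bound need not lie below $\bm J^\dagger$. All these results concern one value of $\bt$. In particular, the optimal constraint function of \cite{LiYeh} is an affine function whose rows span the null space of $\bm J(\bt)$ at the true parameter.

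Blind channel estimation shows why this matters. A signal $\bm s$ and a channel $\bm h$ are observed through their convolution, and the null space of the FIM consists of the multiples of $(\bm s,-\bm h)$. Writing down the optimal affine function thus requires the quantities that are to be estimated. One might look instead for a nonlinear function whose level sets are everywhere tangent to the range of the FIM. For complex signals there is none, because this field of subspaces is not integrable. Is $\bm J^\dagger$ then too optimistic for a designer who must fix the constraint function in advance?

We show that it is not. Let
\begin{equation}
\beta_m(\bt)\triangleq\sum_{i=1}^{n-m}\frac{1}{\lambda_i(\bm J(\bt))},\label{eq_beta}
\end{equation}
where $\lambda_i$ is the $i$th largest eigenvalue, so that $\beta_d=\tr\bm J^\dagger$. The argument of \cite{LiYeh} readily shows that $\beta_m$ is the smallest trace at a single point. Write $\bm C_{\bm g}$ for the CRB of a constraint function $\bm g$. Our main theorem states that, on a compact parameter set on which some constraint function with $m$ components has a finite CRB,
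\begin{equation}
\inf_{\bm g}\int\tr\bm C_{\bm g}(\bt)\,d\mu(\bt)=\int\beta_m(\bt)\,d\mu(\bt)\label{eq_main}
\end{equation}
for \emph{every} probability measure $\mu$. The theorem of \cite{Carvalho,LiYeh} is the case where $m=d$ and $\mu$ is a point mass. For FIMs of constant rank and $m>d$, we prove in addition that a single $\bm g$ satisfies $\bm C_{\bm g}\le\bm J^\dagger+\eps\bm I$ at all points at once. In general, neither $m>d$ nor $\eps>0$ can be dropped from this last statement.

The proofs add small, rapid oscillations to a given constraint function. This is the method of convex integration of Nash \cite{Nash} and Gromov \cite{Gromov}; see \cite{Martinez} for its use on curves almost tangent to a field of subspaces. Alberti \cite{Alberti} and Goldstein \textit{et al.} \cite{Goldstein} construct maps with a prescribed derivative outside a set of small measure. Their theorems do not give (\ref{eq_main}), since the CRB could be arbitrarily large, or infinite, on the exceptional set. Our contribution is a choice of oscillations that controls the CRB at every point and keeps the parameter identifiable. A related design problem, in which the Jacobian of a feature map is aligned with a gradient field, is studied in \cite{Bigoni}.

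Section \ref{sec_prelim} collects the assumptions and the known results that we use. Section \ref{sec_point} treats a single parameter value. Section \ref{sec_main} defines the constraint functions under study, gives the main results, and shows their limits. Section \ref{sec_concl} concludes, and the Appendix contains the two constructions.

\subsection*{Notation}
Vectors and matrices are set in bold. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\ker$ for the null space, and $D\bm f$ for $\partial\bm f/\partial\bt^T$. For symmetric matrices, $\bm A\le\bm B$ means that $\bm B-\bm A$ is nonnegative definite. Projectors are orthogonal, measures are Borel, and $1\le m<n$ throughout.

\section{Preliminaries}\label{sec_prelim}
The parameter ranges over a nonempty compact set $\Theta\subset\mathbb R^n$, and the observation has density $p(\bm y;\bt)$. We assume that $\bt\mapsto\sqrt{p(\cdot;\bt)}$ is a continuously differentiable map into $L^2$ on a neighborhood of $\Theta$. The FIM $\bm J(\bt)$ is four times the Gram matrix of the partial derivatives of this map, so it is continuous. Let $N(\bt)\triangleq\ker\bm J(\bt)$, let $\bm P(\bt)$ be the projector onto $N(\bt)$, and let $\bm Q\triangleq\bm I-\bm P$. The rank of $\bm J$ may vary unless we say otherwise.

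An $m$-by-$n$ matrix $\bm F$ is \emph{admissible at $\bt$} if it has rank $m$ and is injective on $N(\bt)$. Equivalently, $\bm F\bm F^T$ and $\bm J(\bt)+\bm F^T\bm F$ are positive definite. The admissible pairs $(\bt,\bm F)$ therefore form an open subset of $\Theta\times\mathbb R^{m\times n}$. On this set we define the continuous function
\[
\bm C(\bt,\bm F)\triangleq\bm U\left(\bm U^T\bm J(\bt)\bm U\right)^{-1}\bm U^T,
\]
where the columns of $\bm U$ are an orthonormal basis of $\ker\bm F$.

\begin{theorem}[Constrained CRB]\label{thm_ccrb}
Let $D\bm f(\bt)$ be admissible at $\bt$, and let $\bm f(\bt)=\bm c$. Under the usual regularity conditions, an estimator that is unbiased on $\{\bm f=\bm c\}$ has covariance at least $\bm C(\bt,D\bm f(\bt))$ at $\bt$.
\end{theorem}
\begin{proof}
See \cite{StoicaNg}.
\end{proof}

The result that we improve reads as follows.

\begin{theorem}\label{thm_known}
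If $\bm F$ is admissible at $\bt$ and $m=\dim N(\bt)$, then $\tr\bm C(\bt,\bm F)\ge\tr\bm J^\dagger(\bt)$. If the rows of $\bm F$ span $N(\bt)$, then $\bm C(\bt,\bm F)=\bm J^\dagger(\bt)$.
\end{theorem}
\begin{proof}
See \cite{Carvalho,LiYeh}.
\end{proof}

The next theorem is needed only for Theorem \ref{thm_exist}.

\begin{theorem}[Phillips]\label{thm_phillips}
Let $\bm F$ be a continuous function from an open subset of $\mathbb R^n$ to the $m$-by-$n$ matrices of rank $m$. Then $\bm F$ is homotopic, through functions of the same kind, to the Jacobian of a smooth map.
\end{theorem}
\begin{proof}
See \cite{Phillips}.
\end{proof}

Two parameters are \emph{equivalent} if they give the same distribution of $\bm y$. Equivalence is related to the FIM by a standard fact.

\begin{lem}\label{lem_secant}
Let $\bt_j\ne\bt_j'$ be equivalent points of $\Theta$ with $\bt_j\to\bt$ and $\bt_j'\to\bt'$. Then $\bt$ and $\bt'$ are equivalent. If $\bt=\bt'$ and $(\bt_j'-\bt_j)/|\bt_j'-\bt_j|\to\bm u$, then $\bm u\in N(\bt)$.
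\end{lem}
\begin{proof}
The first claim follows from the continuity of $\sqrt p$. For the second, the difference quotients of $\sqrt p$ between $\bt_j$ and $\bt'_j$ vanish. They converge in $L^2$ to the derivative of $\sqrt p$ along $\bm u$, whose squared norm is $\bm u^T\bm J(\bt)\bm u/4$.
\end{proof}

\section{The Smallest CRB at a Single Parameter Value}\label{sec_point}
In this section $\bt$ is fixed and omitted. Let $\bm v_1,\dots,\bm v_n$ be orthonormal eigenvectors of $\bm J$ in order of decreasing eigenvalue, and let $V_k\triangleq\mathrm{span}\{\bm v_1,\dots,\bm v_k\}$. We first record that the proof in \cite{LiYeh} works for any number of constraints.

\begin{theorem}\label{thm_point}
Every admissible $\bm F$ satisfies $\tr\bm C(\bm F)\ge\beta_m$. Equality holds if $\ker\bm F=V_{n-m}$. When $\lambda_{n-m}(\bm J)>\lambda_{n-m+1}(\bm J)$, it holds only in that case.
\end{theorem}
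\begin{proof}
We have $\tr\bm C(\bm F)=\tr(\bm U^T\bm J\bm U)^{-1}$. The Poincar\'e separation theorem \cite{Horn} gives $\lambda_i(\bm U^T\bm J\bm U)\le\lambda_i(\bm J)$ for $i\le n-m$, with equality when $\ker\bm F=V_{n-m}$. Conversely, if $\tr\bm C(\bm F)=\beta_m$, all these inequalities are equalities. Summing them gives
\[
\sum_{i=1}^n\lambda_i(\bm J)\,|\bm U^T\bm v_i|^2=\sum_{i=1}^{n-m}\lambda_i(\bm J).
\]
The weights $|\bm U^T\bm v_i|^2$ lie in $[0,1]$ and add up to $n-m$. The gap therefore forces the first $n-m$ of them to equal one.
\end{proof}

To pass from one parameter value to many, we need two further facts. Both involve the \emph{tilt}
\[
\alpha(\bm F)\triangleq\|\bm P\bm U\|,
\]
which measures how far $\ker\bm F$ leans out of the range of $\bm J$. A matrix of rank $m$ is admissible exactly when its tilt is less than one.

\begin{lem}\label{lem_tilt}
If $\alpha=\alpha(\bm F)\le1/2$, then $\bm C(\bm F)\le\bm J^\dagger+3\alpha\|\bm J^\dagger\|\bm I$.
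\end{lem}
\begin{proof}
The matrix $\bm J^{1/2}\bm C\bm J^{1/2}$ is a projector, so it is at most $\bm I$. Multiplying on both sides by $(\bm J^{1/2})^\dagger$ gives $\bm Q\bm C\bm Q\le\bm J^\dagger$. Put $\bm A\triangleq\bm P\bm U(\bm Q\bm U)^\dagger$. Then $\bm U=(\bm I+\bm A)\bm Q\bm U$ and $\|\bm A\|\le\alpha/\sqrt{1-\alpha^2}$. Hence
\[
\bm C=(\bm I+\bm A)\bm Q\bm C\bm Q(\bm I+\bm A)^T\le(\bm I+\bm A)\bm J^\dagger(\bm I+\bm A)^T,
\]
and the claim follows from $2\|\bm A\|+\|\bm A\|^2\le3\alpha$.
\end{proof}

A \emph{row move} is a path of subspaces of the form
\begin{equation}
\ker\begin{bmatrix}(1-s)\bm a^T+s\bm a'^T\\ \bm B\end{bmatrix},\qquad 0\le s\le1,\label{eq_move}
\end{equation}
where $\bm B$ has $m-1$ rows and the whole matrix has rank $m$ for every $s$. Admissibility, $\bm C$, and $\alpha$ depend only on $\ker\bm F$, so they are defined along such a path.

\begin{lem}\label{lem_path}
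If $\bm F$ is admissible, then $\ker\bm F$ can be joined to $V_{n-m}$ by $m$ consecutive admissible row moves along which neither $\tr\bm C$ nor $\alpha$ increases.
\end{lem}
\begin{proof}
It suffices to take an admissible subspace $T\subset V_k$ of dimension $n-m<k$ into $V_{k-1}$ by one such move. Write $\bm v=\bm v_k$. If $T\perp\bm v$, use a constant move. Otherwise put $T'\triangleq T\cap\bm v^\perp$. Then $T=T_\phi$ for some $\phi\in(0,\pi/2]$, where
\[
T_\psi\triangleq T'\oplus\mathrm{span}\{\cos\psi\,\bm u+\sin\psi\,\bm v\}
\]
and $\bm u$ is a unit vector in $V_{k-1}$ orthogonal to $T'$. If $\phi=\pi/2$, any such $\bm u$ will do, and one exists because $\dim T'<k-1$. Decreasing $\psi$ from $\phi$ to $0$ is a row move. Indeed, take $\bm a=\cos\phi\,\bm v-\sin\phi\,\bm u$ and $\bm a'=\bm v$, and let the rows of $\bm B$ be a basis of $(T'\oplus\mathrm{span}\{\bm u,\bm v\})^\perp$.

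Let $\bm H$ be either $\bm J$ or $\bm Q$. In both cases $\bm H\bm v=h\bm v$ for some $h$, and $\bm H-h\bm I$ is nonnegative on $V_k$. Let $\bm U_\psi$ consist of a fixed orthonormal basis of $T'$ followed by $\cos\psi\,\bm u+\sin\psi\,\bm v$. Then
\[
\bm U_\psi^T\bm H\bm U_\psi=h\bm I+\bm\Delta\bm M\bm\Delta,
\]
where $\bm\Delta\triangleq\mathrm{diag}(1,\dots,1,\cos\psi)$ and $\bm M\triangleq\bm U_0^T(\bm H-h\bm I)\bm U_0\ge\bm 0$. The eigenvalues of $\bm\Delta\bm M\bm\Delta$ are those of $\bm M^{1/2}\bm\Delta^2\bm M^{1/2}$, so they do not decrease as $\psi$ decreases. For $\bm H=\bm J$, this proves admissibility and the claim about $\tr\bm C$. For $\bm H=\bm Q$, it proves the claim about $\alpha$, because $1-\alpha^2$ is the smallest eigenvalue of $\bm U_\psi^T\bm Q\bm U_\psi$.
\end{proof}

\section{Attainment by Parameter-Independent Constraint Functions}\label{sec_main}
We now require one function to serve the whole of $\Theta$. After making this precise, we prove the attainment theorems and then examine their limits.

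\subsection{Definition of Admissible Constraint Functions}

\begin{defn}\label{def_adm}
A continuously differentiable function $\bm f:\mathbb R^n\to\mathbb R^m$ is
\begin{enumerate}
\item \emph{admissible} if $D\bm f(\bt)$ is admissible at every $\bt\in\Theta$, and
\item \emph{identifying} if it takes different values at any two distinct equivalent points of $\Theta$.
\end{enumerate}
For admissible $\bm f$ we write $\bm C_{\bm f}(\bt)\triangleq\bm C(\bt,D\bm f(\bt))$.
\end{defn}

The function $\bm f$ is fixed in advance, and the estimator is given the value $\bm c=\bm f(\bt)$. This value plays the role of the additive constant in the affine constraint of \cite{LiYeh}, or of the value of a pilot symbol. By Theorem \ref{thm_ccrb}, $\bm C_{\bm f}(\bt)$ is the resulting CRB. The first condition makes this bound finite. When the nullity of $\bm J$ equals $m$, it says that $\bm f$ is a minimum constraint function in the sense of \cite{LiYeh} at every point. The second condition says that the ambiguity is removed globally.

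If an admissible function exists, then $\lambda_{n-m}(\bm J)>0$ on $\Theta$, so $\beta_m$ is continuous.

\begin{defn}
A \emph{$\delta$-modification} of an admissible function $\bm f$ is an admissible polynomial map $\bm g:\mathbb R^n\to\mathbb R^m$ that satisfies $|\bm g-\bm f|\le\delta$ on $\Theta$ and is identifying if $\bm f$ is.
\end{defn}

\subsection{The Pointwise Bound Can Be Approached Without Knowing the Parameter}
Our main theorem needs no assumption on the rank of the FIM.

\begin{theorem}\label{thm_main}
Suppose that an admissible function with $m$ components exists.
\begin{enumerate}
\item Equation (\ref{eq_main}) holds for every probability measure $\mu$ on $\Theta$, the infimum being taken over admissible functions with $m$ components.
\item For every $\eps>0$ there are finitely many such functions $\bm g_1,\dots,\bm g_k$ and probabilities $p_1,\dots,p_k$ with
\[
\beta_m(\bt)\le\sum_{i=1}^kp_i\,\tr\bm C_{\bm g_i}(\bt)\le\beta_m(\bt)+\eps\qquad\text{for all }\bt\in\Theta.
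\]
\end{enumerate}
In both parts the functions may be taken to be polynomial. They may also be taken to be identifying, if some admissible function with $m$ components is identifying.
\end{theorem}

We deduce this from a more precise statement, which also contains the matrix inequality announced in Section \ref{sec_intro}.

\begin{theorem}\label{thm_modify}
Let $\bm f$ be admissible with $m$ components, let $\mu$ be a probability measure on $\Theta$, and let $\eps>0$.
\begin{enumerate}
\item There is an $\eps$-modification $\bm g$ of $\bm f$ such that $\tr\bm C_{\bm g}\le\tr\bm C_{\bm f}+\eps$ on $\Theta$ and
\begin{equation}
\mu\left\{\bt:\tr\bm C_{\bm g}(\bt)>\beta_m(\bt)+\eps\right\}\le\eps.\label{eq_most}
\end{equation}
\item If $\bm J$ has constant nullity $d<m$ on $\Theta$, there is an $\eps$-modification $\bm g$ of $\bm f$ that satisfies (\ref{eq_most}) and
\begin{equation}
\bm C_{\bm g}(\bt)\le\bm J^\dagger(\bt)+\eps\bm I\qquad\text{for all }\bt\in\Theta.\label{eq_all}
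\end{equation}
\end{enumerate}
\end{theorem}

The work lies in two lemmas. The first follows the path of Lemma \ref{lem_path} at most points of $\Theta$ simultaneously. The second uses a spare constraint to make the tilt small everywhere.

\begin{lem}\label{lem_most}
Let $\mathcal O$ be an open set of admissible pairs $(\bt,\bm F)$, membership in which depends only on $\bt$ and $\ker\bm F$. Suppose that the path of Lemma \ref{lem_path} stays in $\mathcal O$ whenever it starts there, and that $(\bt,D\bm f(\bt))\in\mathcal O$ on $\Theta$. Then, for every $\mu$ and $\eps>0$, some $\eps$-modification $\bm g$ of $\bm f$ satisfies (\ref{eq_most}) and $(\bt,D\bm g(\bt))\in\mathcal O$ on $\Theta$.
\end{lem}

\begin{lem}\label{lem_all}
Let $\bm J$ have constant nullity $d<m$, and let $\bm f$ be admissible. For every $\delta>0$, some $\delta$-modification $\bm g$ of $\bm f$ satisfies $\alpha(\bt,D\bm g(\bt))<\delta$ on $\Theta$.
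\end{lem}

Both lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm_modify}]
For the first part, apply Lemma \ref{lem_most} to
\[
\mathcal O=\{(\bt,\bm F)\text{ admissible}:\tr\bm C(\bt,\bm F)<\tr\bm C_{\bm f}(\bt)+\eps\}.
\]
For the second part, note that $\bm P$, $\bm J^\dagger$, and $\alpha$ are continuous because the rank is constant. Choose $0<\delta\le\min\{1,\eps\}/2$ with $3\delta\max_\Theta\|\bm J^\dagger\|\le\eps$. Apply Lemma \ref{lem_all}, and then apply Lemma \ref{lem_most} to the result, with $\mathcal O=\{\alpha<\delta\}$ and accuracy $\eps/2$. Lemma \ref{lem_tilt} gives (\ref{eq_all}). In both cases Lemma \ref{lem_path} shows that $\mathcal O$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The lower bounds are Theorem \ref{thm_point}. Fix an admissible $\bm f$, identifying if possible. The function $\bm g$ in the first part of Theorem \ref{thm_modify} satisfies
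\[
\int(\tr\bm C_{\bm g}-\beta_m)\,d\mu\le\eps+\eps\left(\max_\Theta\tr\bm C_{\bm f}+\eps\right),
\]
which proves (\ref{eq_main}).

For the second part, work in the space of continuous functions on $\Theta$. Let $\mathcal C$ be the convex hull of the functions $\tr\bm C_{\bm g}-\beta_m$, where $\bm g$ is admissible, polynomial, and identifying if $\bm f$ is. Suppose that $\mathcal C$ does not meet the open convex set $\mathcal D\triangleq\{\varphi:\max\varphi<\eps\}$. The Hahn-Banach and Riesz theorems give a nonzero signed measure $\mu$ with $\int\varphi\,d\mu\le\int\psi\,d\mu$ for all $\varphi\in\mathcal D$ and $\psi\in\mathcal C$. Since $\mathcal D$ contains every nonpositive function, $\mu$ is positive, and we normalize it to a probability measure. Taking $\varphi$ constant gives $\int\psi\,d\mu\ge\eps$ on $\mathcal C$. This contradicts the estimate above, applied with a smaller $\eps$.
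\end{proof}

\begin{rem}
The CRB of an identifying admissible $\bm g$ is reached by an estimator in the usual small-noise sense. Let $\bm y=\bm\pi(\bt)+\sigma\bm w$, with $\bm\pi$ continuously differentiable and $\bm w$ standard Gaussian, and compute $\bm C_{\bm g}$ at $\sigma=1$. Let $\hat\bt$ be a least squares estimator on $\Theta\cap\{\bm g=\bm c\}$, and let $\bt$ be interior to $\Theta$. On this level set, $|\bm\pi(\bt')-\bm\pi(\bt)|\ge\kappa|\bt'-\bt|$ for some $\kappa>0$. This holds near $\bt$ by admissibility, and elsewhere by identifiability and compactness. Hence $|\hat\bt-\bt|\le2\sigma|\bm w|/\kappa$. The normal equations then give $(\hat\bt-\bt)/\sigma\to\bm C_{\bm g}(D\bm\pi)^T\bm w$ as $\sigma\to0$. By dominated convergence, $\sigma^{-2}\mathsf E[(\hat\bt-\bt)(\hat\bt-\bt)^T]\to\bm C_{\bm g}(\bt)$.
\end{rem}

The theorems above start from an admissible function. When $m>d$, it is enough to have admissible matrices that vary continuously, whether or not they form a Jacobian.

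\begin{theorem}\label{thm_exist}
Let $\bm J$ have constant nullity $d<m$. The following are equivalent.
\begin{enumerate}
\item There is a continuous $m$-by-$n$ matrix function $\bm F(\bt)$ that is admissible at every $\bt\in\Theta$.
\item For every $\eps>0$, some admissible polynomial $\bm g$ with $m$ components satisfies (\ref{eq_all}).
\end{enumerate}
Both hold whenever $\Theta$ is contractible, in particular when it is convex.
\end{theorem}
\begin{proof}
The second statement gives the first with $\bm F=D\bm g$. For the converse, it suffices by Theorem \ref{thm_modify} to find one admissible function.

Extend $\bm F$ continuously, with rank $m$, to a neighborhood of $\Theta$. Theorem \ref{thm_phillips} and a cutoff give a smooth $\bm f_0$ on $\mathbb R^n$ and a homotopy $\bm F_s$ of rank $m$ on $\Theta$ from $D\bm f_0$ to $\bm F$. Consider the subspaces $\bm F_s^\dagger\bm FN$ for $0\le s\le1$, followed by the subspaces $((1-s)\bm F^\dagger\bm F+s\bm I)N$ for $0\le s\le1$. They all have dimension $d$, because $\bm F_s$ and $\bm F$, respectively, map them onto $\bm FN$. They form a continuous family of subspace fields that ends at $N$, and $D\bm f_0$ is injective on the first field.

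By uniform continuity, we can pick from this family projector fields $\bm P_0,\dots,\bm P_k=\bm P$, starting with the first, such that $\|\bm P_{i+1}-\bm P_i\|\le1/2$ on $\Theta$. Apart from its claim about identifiability, the proof of Lemma \ref{lem_all} uses only that $\bm J$ is continuous, nonnegative definite, and of constant rank. It therefore applies with $\bm I-\bm P_i$ in place of $\bm J$. Given $\bm f_i$ admissible for $\bm P_i$, it yields $\bm f_{i+1}$ with tilt less than $1/2$ for $\bm P_i$. The tilt for $\bm P_{i+1}$ is then less than one. By induction, $\bm f_k$ is admissible.

If $\Theta$ is contractible, the vector bundles $N$ and $N^\perp$ have continuous frames. Take as rows of $\bm F$ a frame of $N$ and $m-d$ members of a frame of $N^\perp$.
\end{proof}

\subsection{Limits of Uniform Attainment}
A smooth field of subspaces is \emph{involutive at $\bt_0$} if the Lie bracket at $\bt_0$ of any two smooth vector fields lying in it again lies in it. The obstructions below are the classical ones of Frobenius and Pfaff, expressed in terms of the CRB.

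\begin{theorem}\label{thm_sharp}
Let $\bt_0$ be an interior point of $\Theta$ near which $\bm J$ is smooth.
\begin{enumerate}
\item Suppose that $\lambda_{n-m}(\bm J(\bt_0))>\lambda_{n-m+1}(\bm J(\bt_0))$ and that the field $V_{n-m}(\bt)$ is not involutive at $\bt_0$. Then there is $\eps_0>0$ such that every admissible $\bm g$ with $m$ components has $\max_\Theta(\tr\bm C_{\bm g}-\beta_m)\ge\eps_0$.
\item Let $\bm\zeta$ be a smooth vector field with $\bm J\bm\zeta=\bm0$ near $\bt_0$, and put $\bm\Omega\triangleq D\bm\zeta(\bt_0)-D\bm\zeta(\bt_0)^T$. If an admissible $\bm g$ with $m$ components has $\bm C_{\bm g}\le\bm J^\dagger$ near $\bt_0$, then $2m\ge\rank\bm\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, suppose that $\tr\bm C_{\bm g_j}\to\beta_m$ uniformly. By approximation we may take the $\bm g_j$ smooth. Fix a closed ball about $\bt_0$ on which the eigenvalue gap persists. Over this ball, any limit of pairs $(\bt_j,\ker D\bm g_j(\bt_j))$ is admissible, because the traces are bounded, and it attains $\beta_m$. Theorem \ref{thm_point} and compactness show that $\ker D\bm g_j\to V_{n-m}$ uniformly on the ball.

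Choose orthogonal coordinates $(\bm x,\bm z)$ centered at $\bt_0$ with $V_{n-m}(\bt_0)=\{\bm z=\bm0\}$. On a small set $|\bm x|,|\bm z|\le r$ and for large $j$, the spaces $V_{n-m}$ and $\ker D\bm g_j$ are the graphs of matrices $\bm A(\bm x,\bm z)$ and $\bm A_j(\bm x,\bm z)$ of norm at most $1/2$. Moreover, $\bm A_j\to\bm A$ uniformly. For $|\bm x|<r$, let $\bm z_j(\bm x)$ be the value at $t=1$ of the solution of
\[
\dot{\bm z}=\bm A_j(t\bm x,\bm z)\bm x,\qquad\bm z(0)=\bm0.
\]
This solution stays in $|\bm z|\le r/2$. The function $\bm z_j$ is smooth and $\bm g_j$ is constant on its graph, so $D\bm z_j=\bm A_j(\bm x,\bm z_j)$. By the Arzel\`a-Ascoli theorem, a subsequence converges to a solution of $D\bm z=\bm A(\bm x,\bm z)$ with $\bm z(\bm0)=\bm0$. Its graph is a smooth manifold through $\bt_0$ with tangent spaces $V_{n-m}$. Brackets of vector fields tangent to a manifold are tangent to it, so $V_{n-m}$ is involutive at $\bt_0$, a contradiction.

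For the second part, $\bm C_{\bm g}\le\bm J^\dagger$ implies that $\ker D\bm g$, which is the range of $\bm C_{\bm g}$, lies in the range of $\bm J$. The one-form $\bm\zeta^Td\bt$ therefore vanishes on the level set of $\bm g$ near $\bt_0$. By Stokes' theorem, so does its exterior derivative. Thus $\bm u^T\bm\Omega\bm v=0$ for all $\bm u,\bm v\in\ker D\bm g(\bt_0)$. A bilinear form that vanishes on a subspace of codimension $m$ has rank at most $2m$.
\end{proof}

We return to blind channel estimation. Let $\bm y_l=\bm s*\bm h_l+\bm n_l$ for $l=1,2$, with complex entries, full convolutions, and circular white Gaussian noise of known variance. Let $\bm s$ have at least two entries, and let $\bt\in\mathbb R^n$ list the real and imaginary parts of $(\bm s,\bm h_1,\bm h_2)$, so that $n\ge8$. View the sequences as polynomials. Let $\Theta$ be a closed ball on which the highest coefficient of $\bm s$ is nonzero and $\bm h_1,\bm h_2$ are coprime.

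A vector $(\bm s',\bm h_1',\bm h_2')$ lies in $N(\bt)$ exactly when $\bm s'*\bm h_l+\bm s*\bm h_l'=\bm0$ for both $l$. Coprimality then forces $\bm s$ to divide $\bm s'$, so the vector is a complex multiple of $(\bm s,-\bm h_1,-\bm h_2)$. Hence $d=2$. Comparing greatest common divisors shows likewise that equivalent parameters differ by the usual scalar factor. The real and imaginary parts of the highest coefficient of $\bm s$, that is, one pilot symbol, therefore form an identifying admissible function with $m=2$. Appending any other coordinate gives one with $m=3$.

The null vector field $\bm\zeta=(\mathrm i\bm s,-\mathrm i\bm h_1,-\mathrm i\bm h_2)$ is a skew-symmetric orthogonal transformation of $\bt$, so $\rank\bm\Omega=n$. If the range of $\bm J$ were involutive at a point, then $\bm\Omega$ would vanish on it, giving $n\le4$. So it is nowhere involutive, and we reach three conclusions.
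\begin{itemize}
\item With two real constraints, $\tr\bm J^\dagger$ can be approached on average, or at every point by randomization. No single function approaches it uniformly.
\item With three real constraints, a single identifying function satisfies $\bm C_{\bm g}\le\bm J^\dagger+\eps\bm I$ on $\Theta$, for any given $\eps>0$ and however large $n$ is.
\item The exact inequality $\bm C_{\bm g}\le\bm J^\dagger$ on $\Theta$ requires at least $n/2$ real constraints.
\end{itemize}

\section{Conclusions and Discussions}\label{sec_concl}
The bound $\tr\bm J^\dagger$, and its counterpart $\beta_m$ for $m$ constraints, remain tight when the constraint function must be chosen without knowledge of the parameter. This holds on average for a single function, and at every point for a random one. For a FIM of constant rank, one additional constraint brings the CRB of a single function below $\bm J^\dagger+\eps\bm I$ everywhere.

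Three qualifications should be kept in mind. First, the value $\bm c=\bm g(\bt)$ is assumed to be known exactly, and $\mu$ is a measure on all of $\Theta$ that is fixed before $\bm g$. We do not claim (\ref{eq_main}) for a measure that is moved onto one level set of $\bm g$ afterwards, although (\ref{eq_all}) holds on every level set. Second, as in \cite{LiYeh}, the constraint function may involve all coordinates of $\bt$. Third, our functions oscillate rapidly, and we give no bound on their degree or on the noise level at which an estimator approaches their CRB. The best accuracy available at a given degree is a natural next question.

\appendices
\section{Adding Oscillations to a Constraint Function}
Both constructions use the following form of the basic step of convex integration. The hypothesis on the convex hull is what preserves identifiability.

\begin{lem}\label{lem_osc}
Let $\bm f$ be admissible, and let $\bm b_1,\dots,\bm b_q\in\mathbb R^n$. Let $\bm\gamma_i:\Theta\times\mathbb R\to\mathbb R^m$ be continuous, with period one and mean zero in the second variable. Put
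\[
\mathcal K(\bt)\triangleq\Big\{D\bm f(\bt)+\sum_i\bm\gamma_i(\bt,t_i)\bm b_i^T:t_1,\dots,t_q\in\mathbb R\Big\}.
\]
Suppose that, for each $\bt\in\Theta$, every matrix in $\mathcal K(\bt)$ has rank $m$, and every matrix in the convex hull of $\mathcal K(\bt)$ is injective on $N(\bt)$. Then for every $\delta>0$ there is $\nu>0$ such that, for each $\tau\in[0,1]$, some $\delta$-modification $\bm g$ of $\bm f$ satisfies
\[
\Big\|D\bm g(\bt)-D\bm f(\bt)-\sum_i\bm\gamma_i(\bt,\nu\bm b_i^T\bt+\tau)\bm b_i^T\Big\|\le\delta\qquad\text{on }\Theta.
\]
\end{lem}
\begin{proof}
The two hypotheses say that $\bm M\bm M^T$ and $\bm J(\bt)+\bm M^T\bm M$, respectively, are positive definite on compact sets of pairs $(\bt,\bm M)$. They therefore survive uniformly small changes of the $\bm\gamma_i$. By the Stone-Weierstrass theorem and subtraction of the mean, we may assume that each $\bm\gamma_i$ is a polynomial in $\bt$ and a trigonometric polynomial in $t$.

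The primitives $\bm\Gamma_i(\bt,t)\triangleq\int_0^t\bm\gamma_i(\bt,s)\,ds$ are periodic in $t$. Fix a closed ball containing $\Theta$. Let $\bm g=\bm g_{\nu,\tau}$ be a polynomial within $1/\nu$, in the $C^1$ norm on this ball, of
\[
\bm f(\bt)+\frac1\nu\sum_i\bm\Gamma_i(\bt,\nu\bm b_i^T\bt+\tau).
\]
Uniformly on the ball and in $\tau$,
\begin{equation}
\bm g=\bm f+O(1/\nu),\qquad D\bm g=D\bm f+\sum_i\bm\gamma_i(\bt,\nu\bm b_i^T\bt+\tau)\bm b_i^T+O(1/\nu).\label{eq_osc}
\end{equation}
For large $\nu$, this gives the two estimates and the admissibility of $\bm g$.

Now let $\bm f$ be identifying, and suppose that $\bm g_j=\bm g_{\nu_j,\tau_j}$ is not, with $\nu_j\to\infty$. Then $\bm g_j(\bt_j)=\bm g_j(\bt_j')$ for some equivalent $\bt_j\ne\bt_j'$ in $\Theta$. Pass to a subsequence along which $\bt_j\to\bt$, $\bt_j'\to\bt'$, and $\bm u_j\triangleq(\bt_j'-\bt_j)/|\bt_j'-\bt_j|\to\bm u$. By Lemma \ref{lem_secant} and (\ref{eq_osc}), $\bt$ and $\bt'$ are equivalent and $\bm f(\bt)=\bm f(\bt')$. Hence $\bt=\bt'$ and $\bm u\in N(\bt)$.

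Let $\bm M_j$ be the average of $D\bm g_j$ over the segment from $\bt_j$ to $\bt_j'$, so that $\bm M_j\bm u_j=\bm0$. The segments shrink to $\bt$. By (\ref{eq_osc}), a subsequence of $\bm M_j$ converges to some $\bm M$ in the convex hull of $\mathcal K(\bt)$. Then $\bm M\bm u=\bm0$, contrary to the hypothesis.
\end{proof}

\section{Proof of Lemma \ref{lem_most}}
Assume $\eps<1$ and put $\eta\triangleq\eps/(2m)$. Fix a continuous function $\omega\ge-1$, with period one and mean zero, that equals $-1$ on an interval of length $1-\eta$. Let $W\triangleq\max\omega$. This profile confines the unwanted part of an oscillation to thin layers, in the spirit of the compression waves of \cite{Michor}. The Jacobian is large in those layers, but its null space will stay under control.

Define $\mathcal G_0\triangleq\{(\bt,\bm F)\in\mathcal O:\tr\bm C(\bt,\bm F)<\beta_m(\bt)+\eps\}$. Let $\mathcal G_{k+1}$ be the set of pairs $(\bt,\bm F)$ for which there are $\bm e\in\mathbb R^m$ and $\bm b\in\mathbb R^n$ with
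\begin{equation}
(\bt,\bm F-\bm e\bm b^T)\in\mathcal G_k,\qquad(\bt,\bm F+t\bm e\bm b^T)\in\mathcal O\quad\text{for all }t\in[-1,W].\label{eq_G}
\end{equation}
By induction, each $\mathcal G_k$ is an open subset of $\mathcal O$ that is invariant under multiplication of $\bm F$ on the left by invertible matrices. Membership in $\mathcal G_k$ thus depends only on $\bt$ and $\ker\bm F$.

We claim that $\mathcal G_m=\mathcal O$. Fix $\bt$, and consider a row move (\ref{eq_move}) that stays in $\mathcal O$ and ends in $\mathcal G_k$. Let $\bm F$ be its matrix at $s=0$, let $\bm e$ be the first coordinate vector, and let $\bm b=\bm a-\kappa\bm a'$ with $\kappa>0$. The first row of $\bm F+t\bm e\bm b^T$ is the transpose of
\[
(1+t)\bm a-t\kappa\bm a'.
\]
For $-1\le t\le0$, this is a positive multiple of a convex combination of $\bm a$ and $\bm a'$, and at $t=-1$ it equals $\kappa\bm a'$. For $t>0$, it is a positive multiple of a vector within $\kappa|\bm a'|$ of $\bm a$. Since $\mathcal O$ is open, (\ref{eq_G}) holds for small $\kappa$, so the move starts in $\mathcal G_{k+1}$. The path of Lemma \ref{lem_path} consists of $m$ moves and ends in $\mathcal G_0$, which proves the claim.

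Next, suppose that $\bm h$ is an admissible function with $(\bt,D\bm h(\bt))\in\mathcal O$ on $\Theta$. Let $Y$ be the set on which this pair lies in $\mathcal G_{k+1}$. Every point of $Y$ has a neighborhood in $\Theta$ on which one pair $(\bm e,\bm b)$ satisfies (\ref{eq_G}) with $\bm F=D\bm h(\bt)$. Countably many of these neighborhoods cover $Y$. By inner regularity, there are finitely many disjoint compact sets $Z_i$ with $\sum_i\mu(Z_i)\ge\mu(Y)-\eta$, each contained in one such neighborhood $Y_i$, with pair $(\bm e_i,\bm b_i)$. Choose continuous $\chi_i:\Theta\to[0,1]$ with disjoint supports, such that $\chi_i$ is supported in $Y_i$ and equals one on $Z_i$.

Apply Lemma \ref{lem_osc} to $\bm h$ with $\bm\gamma_i(\bt,t)=\chi_i(\bt)\omega(t)\bm e_i$. At each $\bt$ at most one term is nonzero. By (\ref{eq_G}), all matrices in the convex hull of $\mathcal K(\bt)$ give pairs in $\mathcal O$, so the hypotheses hold. The compact sets
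\[
\{(\bt,\bm M):\bt\in\Theta,\ \bm M\in\mathcal K(\bt)\}\quad\text{and}\quad\bigcup_i\{(\bt,D\bm h(\bt)-\bm e_i\bm b_i^T):\bt\in Z_i\}
\]
lie in the open sets $\mathcal O$ and $\mathcal G_k$, respectively. Take $\delta\le\eps/m$ so small that this remains true when the matrices are changed by at most $\delta$. The modification of $\bm h$ then has its Jacobian in $\mathcal O$ everywhere, and in $\mathcal G_k$ on
\[
\bigcup_i\{\bt\in Z_i:\omega(\nu\bm b_i^T\bt+\tau)=-1\}.
\]
By Fubini's theorem, the average over $\tau\in[0,1]$ of the measure of this set is at least $(1-\eta)\sum_i\mu(Z_i)$. For some $\tau$, its measure is therefore at least $\mu(Y)-2\eta$.

Starting from $\bm h=\bm f$, for which $Y=\Theta$, carry out this step for $k=m-1,\dots,0$. The result is an $\eps$-modification of $\bm f$ whose Jacobian lies in $\mathcal O$ everywhere, and in $\mathcal G_0$ on a set of measure at least $1-2m\eta=1-\eps$. \hfill$\square$

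\section{Proof of Lemma \ref{lem_all}}
We may assume $d\ge1$, since otherwise the tilt vanishes and Lemma \ref{lem_osc} with $\bm\gamma_1=\bm0$ suffices. Fix $0<\sigma<\min\{\delta/2,1/(2m+3)\}$. We construct a $\delta$-modification $\bm g$ and an $n$-by-$m$ matrix function $\bm L$ such that
\begin{equation}
\|\bm L\,D\bm g-\bm P\|\le2\sigma\qquad\text{on }\Theta.\label{eq_goal}
\end{equation}
This is enough, because it gives $|\bm P\bm u|\le2\sigma|\bm u|$ for $\bm u\in\ker D\bm g$. We use repeatedly that the Moore-Penrose inverse is continuous on matrices of fixed rank.

\emph{Splitting the error into rank-one terms.} Put $\bm L_0\triangleq(D\bm f\,\bm P)^\dagger$ and $\bm E\triangleq\bm L_0D\bm f-\bm P$. Since $D\bm f$ is injective on $N$, these functions are continuous, and
\[
\bm P\bm L_0=\bm L_0,\qquad\bm P\bm E=\bm E,\qquad\bm E\bm P=\bm0.
\]
Choose a finite continuous partition of unity $(\varphi_k)$ on $\Theta$ and points $\bt_k$ such that $\|\bm E(\bt)-\bm E(\bt_k)\|\le\sigma/n$ on the support of $\varphi_k$. On that support we also have $\|\bm E(\bt_k)\bm P(\bt)\|\le\sigma/n$.

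The function $\bm E$ is within $\sigma$ of $\sum_k\varphi_k\bm P\bm E(\bt_k)$. Expand the $k$th term as the sum of the $n$ products of a column of $\varphi_k\bm P$ with the corresponding row of $\bm E(\bt_k)$. We obtain constant vectors $\bm b_1,\dots,\bm b_q$ and continuous functions $\bm w_i(\bt)\in N(\bt)$ with
\begin{equation}
\Big\|\bm E-\sum_{i=1}^q\bm w_i\bm b_i^T\Big\|\le\sigma,\qquad\sum_{i=1}^q|\bm w_i|\,|\bm P\bm b_i|\le\sigma.\label{eq_small}
\end{equation}

We remove these terms one at a time. Put $\kappa\triangleq\sigma/(3q)$ and $\bm f_0\triangleq\bm f$. For $j=1,\dots,q$ we construct a $(\delta/q)$-modification $\bm f_j$ of $\bm f_{j-1}$ and a continuous $\bm L_j=\bm P\bm L_j$ with
\begin{equation}
\bm L_jD\bm f_j=\bm P+\sum_{i>j}\bm w_i\bm b_i^T+\bm R_j,\qquad\|\bm R_j\|\le\sigma+3j\kappa.\label{eq_ind}
\end{equation}
This relation holds for $j=0$, and for $j=q$ it is (\ref{eq_goal}). For step $j$, abbreviate $\bm F=D\bm f_{j-1}$, $\bm w=\bm w_j$, and $\bm b=\bm b_j$.

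\emph{Absorbing part of the term.} An oscillation along $\bm b$ could lower the rank of $\bm F$ at points where $\bm b$ lies in its row space. Near those points we change $\bm L_{j-1}$ instead. Define
\[
\bm\rho\triangleq(\bm I-\bm F^\dagger\bm F)\bm b,\qquad\chi\triangleq\min\{1,|\bm w||\bm\rho|/\kappa\},\qquad\bm L'\triangleq\bm L_{j-1}-(1-\chi^2)\bm w\bm b^T\bm F^\dagger.
\]
Then
\begin{equation}
\bm L'\bm F=\bm P+\chi^2\bm w\bm b^T+\sum_{i>j}\bm w_i\bm b_i^T+\bm R',\label{eq_absorb}
\end{equation}
where $\bm R'=\bm R_{j-1}+(1-\chi^2)\bm w\bm\rho^T$ satisfies $\|\bm R'\|\le\|\bm R_{j-1}\|+\kappa\le2\sigma$. By (\ref{eq_small}),
\begin{equation}
|\bm L'\bm F\bm u-\bm u|\le3\sigma|\bm u|\qquad\text{for }\bm u\in N.\label{eq_near}
\end{equation}
Since also $\bm P\bm L'=\bm L'$, the range of $\bm L'$ is exactly $N$. Hence $\bm L'^\dagger$ is continuous, $\bm L'\bm L'^\dagger=\bm P$, and $\bm\Pi\triangleq\bm I-\bm L'^\dagger\bm L'$ is a continuous projector of rank $m-d$. The assumption $m>d$ enters here, by making $\bm\Pi$ nonzero.

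\emph{Cancelling the rest of the term.} Define
\[
\bm\xi(\bt,t)\triangleq\sqrt{\frac{2}{m-d}}\;\bm\Pi(\bt)\,[\cos2\pi t,\ \cos4\pi t,\ \dots,\ \cos2m\pi t]^T.
\]
Over a period, $\bm\xi$ has mean zero and $|\bm\xi|^2$ has mean $\tr\bm\Pi/(m-d)=1$. Also $|\bm\xi|^2\le2m$. For a constant $K>0$, put
\[
\bm\gamma\triangleq K\chi\bm\xi+\chi^2(|\bm\xi|^2-1)\bm L'^\dagger\bm w,\qquad\bm L''\triangleq\bm L'-\frac{\chi}{K}\bm w\bm\xi^T.
\]
The function $\bm\gamma$ has mean zero in $t$. From $\bm L'\bm\xi=\bm0$ and $\bm\xi^T\bm L'^\dagger=\bm0$ we get
\begin{equation}
\bm L'\bm\gamma=\chi^2(|\bm\xi|^2-1)\bm w,\qquad\bm L''\bm\gamma=-\chi^2\bm w.\label{eq_cancel}
\end{equation}
Together with (\ref{eq_absorb}), this gives, for every $t$,
\begin{equation}
\bm L''(\bm F+\bm\gamma\bm b^T)=\bm P+\sum_{i>j}\bm w_i\bm b_i^T+\bm R'-\frac{\chi}{K}\bm w\bm\xi^T\bm F.\label{eq_new}
\end{equation}
Fix $K$ so large that the last term has norm at most $\kappa$.

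\emph{Checking the hypotheses of Lemma \ref{lem_osc}.} We first show that $\bm F+\bm\gamma\bm b^T$ has rank $m$. Where $\bm\rho=\bm0$ we have $\bm\gamma=\bm0$, so this is clear. Where $\bm\rho\ne\bm0$, suppose that $\bm x^T(\bm F+\bm\gamma\bm b^T)=\bm0$. Multiply on the right by $\bm\rho$. Since $\bm F\bm\rho=\bm0$ and $\bm b^T\bm\rho=|\bm\rho|^2$, we get $\bm x^T\bm\gamma=0$. Then $\bm x^T\bm F=\bm0$, so $\bm x=\bm0$.

Next, let $\bm v$ be a convex combination of values of $\bm\gamma(\bt,\cdot)$. By (\ref{eq_cancel}), $|\bm L'\bm v|\le2m|\bm w|$. For nonzero $\bm u\in N$, (\ref{eq_small}) and (\ref{eq_near}) give
\[
|\bm L'(\bm F+\bm v\bm b^T)\bm u-\bm u|\le(3+2m)\sigma|\bm u|<|\bm u|.
\]
So $\bm F+\bm v\bm b^T$ is injective on $N$.

Apply Lemma \ref{lem_osc} to $\bm f_{j-1}$, with the single pair $(\bm\gamma,\bm b)$, with $\tau=0$, and with an accuracy $\delta'\le\delta/q$ such that $\delta'\max\|\bm L''\|\le\kappa$. Call the result $\bm f_j$, and set $\bm L_j(\bt)\triangleq\bm L''(\bt,\nu\bm b^T\bt)$. Then $\bm L_j$ is continuous and $\bm P\bm L_j=\bm L_j$. By (\ref{eq_new}), the identity in (\ref{eq_ind}) holds with $\|\bm R_j\|\le\|\bm R_{j-1}\|+3\kappa$. This completes the induction, and $\bm g=\bm f_q$ proves the lemma. \hfill$\square$

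\end{document}
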